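# On the Number of Moments Needed to Certify the Mean Stability of Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$th mean stability of a linear system switched by i.i.d. $d\times d$ matrices is decided by the moments of order $p$ if $p$ is even, or if $p$ is an integer and the matrices preserve a proper cone. This paper measures the worst-case cost of dropping these assumptions, for matrices of norm at most a fixed $R\ge4$ and systems with stability margin $\epsilon$. First we prove a converse Lyapunov theorem whose condition number has the optimal order in $\epsilon$. Then we show that, if $p$ is not an even integer, certifying stability takes moments up to order $\Theta(\epsilon^{-\kappa})$ in each fixed dimension, where $\kappa=(d-1)/\min\{1,p\}+1/p$. For nonnegative matrices and non-integer $p$ the exponent is $\kappa/2$. Finally we allow expectations of arbitrary bounded functions chosen in advance. For fixed non-even $p$, the number needed as $\epsilon\to0$ is $\epsilon^{-d^2+O(d)}$.

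## I. Introduction

We consider the switched linear system
$$\Sigma_\mu:\ x(k+1)=A_kx(k),$$
where the $d\times d$ matrices $A_k$ are drawn independently from a compactly supported distribution $\mu$. Its $p$th mean stability is governed by the $p$-radius $\rho_{p,\mu}$, which is defined through arbitrarily long products. Nevertheless, if $p$ is even, or if $p$ is an integer and the matrices preserve a proper cone, the single matrix $E[A^{\otimes p}]$ determines the $p$-radius [2]–[4]. Ogura and Martin [1] use this matrix to construct Lyapunov functions, even when $\mu$ has infinite support, and ask whether the two assumptions can be relaxed.

Several relaxations are known. Homogeneous Lyapunov functions exist without either assumption [5], [6], but their construction uses the whole distribution. There are also approximation methods [7] and lower bounds of Kronecker type [8]. Morris's continuity theorem [6] implies, by compactness, that finitely many moments suffice to certify every uniformly bounded system with $\rho_{p,\mu}\le1-\epsilon$. We know of no earlier result that determines how many are needed, or whether better chosen functions could replace $A^{\otimes p}$.

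In this paper we first find the required order of moments, up to a factor depending only on $d$ and $p$. For the first mean and matrices of norm at most $R\ge4$, it is $(R/\epsilon)^d$. For the mean square, order two is enough.

Then we treat every criterion that sees $\mu$ through finitely many fixed expectations. If $d\ge2$ and $p$ is not an even integer, no such criterion is exact. For the first mean, covering the margin $\epsilon$ takes $(R/\epsilon)^{d^2+O(d)}$ expectations, up to factors depending on $d$. To leading order in the exponent, this is the size of a histogram of $\mu$ with mesh $\epsilon$. For the mean square, $d^4$ expectations are enough. These lower bounds are unconditional. They do not apply to methods that sample from $\mu$ or choose their functions adaptively.

The upper bounds use an $L^p$ analogue of a theorem of Colbrook and Stepaniants [9] on approximate extremal norms, with which they settled conjectures from [10]. The lower bounds start from scalar moment matching, a standard device in statistics [11] that is also used to separate fractional moments in sketching [12]. A contrast between even and other exponents is known for subspace sketches [13], and moments are compared with general linear measurements for a search problem in [14]. Our passage from polynomials to arbitrary functions is in the spirit of Sherstov's pattern matrix method [15].

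Section II defines the quantities to be estimated, and Section III proves the converse Lyapunov theorem. Section IV treats moments and Section V treats arbitrary expectations.

### A. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $e_1,\dots,e_d$ for the standard basis. Throughout,
$$p>0,\qquad R\ge4,\qquad 0<\epsilon\le1/2 .$$
We put $s=\min\{1,p\}$ and $q=\max\{1,p\}$, so that $sq=p$, and
$$\Lambda=R\,\epsilon^{-1/s},\qquad \kappa=\frac{d-1}{s}+\frac1p .$$
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. For a random variable $Y\ge0$ let $[Y]_q=(E[Y^q])^{1/q}$. Both $[\,\cdot\,]_q$ and $\|\cdot\|^s$ satisfy the triangle inequality.

We use three classical facts.

1. *John's theorem* [16]. For a symmetric convex body $\mathcal K\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ with $\mathcal K\subset\mathcal E\subset\sqrt d\,\mathcal K$.
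2. *The Haussler–Welzl net theorem* [16, Ch. 10], applied to ellipsoids, whose VC dimension is $O(d^2)$. Given a ball in $\mathbb R^d$ and $0<\omega\le1/2$, some set of $O(d^2\omega^{-1}\log\omega^{-1})$ points meets every ellipsoid that lies in the ball and has at least the fraction $\omega$ of its volume.
3. *Jackson's theorem* [17]. For $n\ge1$, some polynomial of degree at most $n$ is within $Cn^{-p}$ of $|t|^p$ on $[-1,1]$. Applying this to $|y|^{2p}$, taking the even part, and putting $t=y^2$ gives the error $Cn^{-2p}$ on $[0,1]$.

## II. Certificates of Mean Stability

The system $\Sigma_\mu$ is *$p$th mean stable* if $E[\|x(k)\|^p]$ decays exponentially for every initial state. This is equivalent to $\rho_{p,\mu}<1$, where
$$\rho_{p,\mu}=\lim_{k\to\infty}E[\|A_k\cdots A_1\|^p]^{1/pk}.$$
The $p$-radius is invariant under a change of basis, and submultiplicativity gives $\rho_{p,\mu}^p\le E[\|A\|^p]$.

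A *Lyapunov function of degree $p$* is a continuous, positive definite, $p$-homogeneous function $V$ with $E[V(Ax)]\le\gamma V(x)$ for some $\gamma<1$. Its existence implies $p$th mean stability.

**Proposition 2.1 ([2]).** Let $p$ be a positive integer. If $p$ is even or $\operatorname{supp}\mu$ preserves a proper cone, then $\rho_{p,\mu}^p$ is the spectral radius of $E[A^{\otimes p}]$.

Let $\mathcal B=\{A\in\mathbb R^{d\times d}:\|A\|\le R\}$. Let $\mathcal P$ be the set of distributions on $\mathcal B$, and let $\mathcal P_+$ consist of those carried by entrywise nonnegative matrices.

**Definition 2.2.** A bounded Borel map $\Phi:\mathcal B\to\mathbb R^m$ *certifies the margin $\epsilon$* on a class of distributions if the class contains no pair $\mu,\nu$ with
$$E_\mu[\Phi]=E_\nu[\Phi],\qquad\rho_{p,\mu}\le1-\epsilon,\qquad\rho_{p,\nu}\ge1 .$$
We define three positive integers.

1. $n^*$ is the least $n$ such that $(A,A^{\otimes2},\dots,A^{\otimes n})$ certifies the margin $\epsilon$ on $\mathcal P$.
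2. $n^*_+$ is the corresponding number for $\mathcal P_+$.
3. $m^*$ is the least $m$ such that some $\Phi$ certifies the margin $\epsilon$ on $\mathcal P$.

Thus $\Phi$ certifies the margin exactly when some sufficient condition for stability, stated in terms of $E_\mu[\Phi]$ alone, accepts every system with $\rho_{p,\mu}\le1-\epsilon$. The form of the condition is unrestricted.

Proposition 2.1 gives $n^*\le p$ and $m^*\le d^{2p}$ for even $p$, and $n^*_+\le p$ for integer $p$, whatever $R$ and $\epsilon$ are.

## III. Quantitative Converse Lyapunov Theorem

This section controls the shape of a Lyapunov function in terms of the margin. Put
$$b=d(d+1),\qquad G=\frac{4bR^s}{s\epsilon},$$
and note that $G^{1/s}\le(2d)^C\Lambda$. We call a symmetric positive definite matrix *admissible* if its smallest eigenvalue is $1$ and the ratios of its consecutive eigenvalues are at most $G^{1/s}$.

**Theorem 3.1.** If $\mu\in\mathcal P$ and $\rho_{p,\mu}\le1-\epsilon$, then there are an admissible $D$ and a Lyapunov function $V$ of degree $p$ such that
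$$\|Dx\|^p\le V(x)\le b^q\|Dx\|^p,\qquad E[V(Ax)]\le(1-s\epsilon/2)V(x).$$

**Remark 3.2.** On the unit sphere, $\max V/\min V\le(2d)^{Cd}\Lambda^{p(d-1)}$. Remark 4.5 shows that the power of $\Lambda$ is optimal. The first step of the proof follows [6, Lemmas 3.3–3.5]. Capping the eigenvalue ratios is the device used for the joint spectral radius in [9, Section 2].

*Proof of Theorem 3.1.* Let $\gamma=1-3s\epsilon/4$, which exceeds $\rho_{p,\mu}^s$, and define
$$U(x)=\sum_{k\ge0}\gamma^{-k}\big[\|A_k\cdots A_1x\|^s\big]_q .$$
This function is continuous, even, positive definite, subadditive, and $s$-homogeneous. Minkowski's inequality gives $[U(Ax)]_q\le\gamma U(x)$.

By Carathéodory's theorem, $U\le(d+1)^{1-s}$ on the convex hull of $\{U\le1\}$. John's theorem therefore gives a positive definite $D_0$ with
$$\|D_0x\|^s\le U(x)\le(d+1)\|D_0x\|^s .$$
After an orthogonal change of basis, $D_0=\operatorname{diag}(w_i^{1/s})$ with $w_1\le\dots\le w_d$.

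Let $P_j$ be the projection onto the first $j$ coordinates, and let
$$U_j(x)=\min\{U(x+z):P_jz=0\}.$$
Then $U_j$ is even and subadditive, $U_d=U$, and
$$\|D_0P_jx\|^s\le U_j(x)\le(d+1)\|D_0P_jx\|^s.\tag{1}$$

Fix $j<d$ and $x$, and let $z$ attain the minimum. Since $z=(I-P_j)(x+z)-(I-P_j)x$, we have
$$\|z\|^s\le U_j(x)/w_{j+1}+\|(I-P_j)x\|^s .$$
Also $U_j(Ax)\le U(A(x+z))+U_j(Az)$. Bounding the last term by (1) gives
$$[U_j(Ax)]_q\le\gamma U_j(x)+(d+1)R^sw_j\left(\frac{U_j(x)}{w_{j+1}}+\|(I-P_j)x\|^s\right).\tag{2}$$

Now define $v_1=1$ and $v_{j+1}/v_j=\min\{G,w_{j+1}/w_j\}$. The matrix $D=\operatorname{diag}(v_i^{1/s})$ is admissible. Let $J=\{j<d:w_{j+1}>Gw_j\}$ and $T_j=v_j/w_j$, and put
$$W=\sum_{j\in J\cup\{d\}}T_jU_j .$$
The elements of $J\cup\{d\}$ are the right ends of blocks that partition $\{1,\dots,d\}$. The sequence $T_j$ is nonincreasing and is constant on each block. So $T_jw_i\le v_i$ for $i\le j$, with equality on the block ending at $j$. Hence (1) gives
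$$\|Dx\|^s\le W(x)\le b\|Dx\|^s .$$

For $j\in J$ we have $w_j/w_{j+1}<1/G$ and
$$v_j\|(I-P_j)x\|^s\le\|Dx\|^s/G\le W(x)/G .$$
Multiply (2) by $T_j$ and sum over $j\in J$, adding the inequality for $U_d=U$. This yields
$$[W(Ax)]_q\le(\gamma+bR^s/G)W(x)=(1-s\epsilon/2)W(x).$$
The function $V=W^q$ has the required properties. ∎

To apply the theorem, define
$$Z(\mu)=\sum_{k\ge0}E[\|A_k\cdots A_1\|^p],$$
and let $\mu_D$ be the law of $DAD^{-1}$. The theorem gives $E[\|Dx(k)\|^p]\le b^q(1-s\epsilon/2)^k\|Dx(0)\|^p$. Since $\|M\|^p\le d^{p/2}\sum_i\|Me_i\|^p$ and $\|D\|\|D^{-1}\|\le G^{(d-1)/s}$, we obtain
$$Z(\mu_D)\le\frac{(2d)^C}{\epsilon},\qquad R^pZ(\mu)\le(2d)^{Cd}\big(R^d\epsilon^{-\kappa}\big)^p.\tag{3}$$

The next lemma transfers stability from one distribution to another.

**Lemma 3.3.** Let $\mu$ and $\nu$ have compact support, and let $Z(\mu)<\infty$. Suppose that, for all unit vectors $u$ and $x$,
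$$E_\nu[|u^\top Ax|^p]\le E_\mu[|u^\top Ax|^p]+\frac1{2d^{1+p/2}Z(\mu)} .$$
Then $\rho_{p,\nu}<1$. If both distributions are carried by nonnegative matrices, it suffices to consider nonnegative $u$ and $x$.

*Proof.* Let $V(x)=\sum_{k\ge0}\sum_iE_\mu[|e_i^\top A_k\cdots A_1x|^p]$. Then $d^{-p/2}\|x\|^p\le V(x)\le dZ(\mu)\|x\|^p$ and
$$E_\mu[V(Ax)]=V(x)-\sum_i|x_i|^p\le V(x)-d^{-p/2}\|x\|^p .$$
The function $V$ is a mixture of the functions $|u^\top x|^p$ with $\|u\|=1$, of total weight at most $dZ(\mu)$. Therefore
$$E_\nu[V(Ax)]\le V(x)-\tfrac12d^{-p/2}\|x\|^p,$$
so $V$ is a Lyapunov function for $\Sigma_\nu$.

In the nonnegative case the mixture contains only nonnegative $u$. The last inequality then holds on the orthant, which contains the trajectories starting from $e_1,\dots,e_d$. This is enough for stability. ∎

## IV. Order of Moments

The following theorem determines the required order of moments.

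**Theorem 4.1.** Let $d\ge1$.

1. If $p$ is not an even integer, then
$$c^d\,R^d\epsilon^{-\kappa}\le n^*\le(2d)^{Cd}\,R^d\epsilon^{-\kappa}.$$
2. If $p$ is not an integer, then
$$c^d\,R^{d/2}\epsilon^{-\kappa/2}\le n^*_+\le(2d)^{Cd}\,R^{d/2}\epsilon^{-\kappa/2}.$$

*Proof of the upper bounds in Theorem 4.1.* Suppose that $\rho_{p,\mu}\le1-\epsilon$ and that $\nu$ has the same moments as $\mu$ up to order $n$. For unit vectors $u$ and $x$, Jackson's theorem shows that the two expectations of $|u^\top Ax|^p$ differ by at most $CR^pn^{-p}$. If the matrices and vectors are nonnegative, they differ by at most $CR^pn^{-2p}$. Now (3) and Lemma 3.3 give $\rho_{p,\nu}<1$ once $n$ has the stated size. ∎

For the lower bounds we hide a small scalar quantity from the moments and then amplify it. The mechanism is visible in a simple case.

**Example 4.2.** Let $S$ be the shift with $Se_i=e_{i+1}$ and $Se_d=0$, and let $A=4(S+te_1e_d^\top)$ for a random $t\in[-1,1]$. Then $\rho_{1,\mu}=4E[|t|]^{1/d}$.

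Consider two symmetric laws for $t$. Under the first, $|t|=1$ with probability $16^{-d}$ and $t=0$ otherwise. Under the second, $|t|=4^{-d}$. The moments of $A$ agree up to order three, while the $1$-radii are $1/4$ and $1$.

The first lemma provides the scalar laws in general.

**Lemma 4.3.** For each non-integer $r>0$ there are $c_1,a_1>0$ with the following property. If $n\ge1$, $K\ge1$, and $0<\theta\le c_1K^{-a_1}n^{-2r}$, then there are finitely supported distributions $\alpha,\beta$ on $[0,1]$ that have the same moments up to order $n$ and satisfy
$$E_\alpha[\tau^r]\le\theta,\qquad E_\beta[\tau^r]=K\theta .$$

*Proof.* The constants in this proof depend only on $r$. Let $Q$ be the polynomial of degree $n$ with $Q(\sin^2\phi)=\cos2n\phi$. Its zeros $y_j=\sin^2((2j-1)\pi/4n)$, $1\le j\le n$, satisfy
$$\sqrt{y_j}\ge j/2n,\qquad|Q'(y_j)|\ge n/\sqrt{y_j}.$$

Let $\ell=\lceil r\rceil$ and $0<\lambda\le1/16$. Put $\tau_0=0$ and $\tau_i=\lambda^{\ell+1-i}n^{-2}$ for $1\le i\le\ell$. Then $\tau_i\le1/(16n^2)\le y_1/4$ and $2^{-1/2}\le Q(\tau_i)\le1$.

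The polynomial $F(\tau)=Q(\tau)\prod_{i=0}^\ell(\tau-\tau_i)$ has $n+\ell+1$ simple zeros. By Lagrange interpolation, the signed measure
$$\sigma=\sum_{F(z)=0}\frac{\delta_z}{F'(z)}$$
annihilates all polynomials of degree at most $n$.

We show that the node $\tau_\ell$ dominates $\int\tau^r\,d|\sigma|$. For $i\ge1$, the contribution of $\tau_i$ is
$$m_i\asymp\tau_i^{r-i}\Big/\prod_{j>i}\tau_j .$$
Hence $m_\ell\asymp\lambda^{r-\ell}n^{2(\ell-r)}$, and $m_i/m_{i+1}\asymp\lambda^{r-i}$ for $1\le i<\ell$. The zeros of $Q$ contribute at most
$$\frac Cn\sum_jy_j^{r-\ell-1/2}\le Cn^{2(\ell-r)}\sum_jj^{-1-2(\ell-r)}\le Cn^{2(\ell-r)}.\tag{4}$$
So the nodes other than $\tau_\ell$ contribute at most $C\lambda^\eta m_\ell$ in total, where $\eta=\min\{\ell-r,\,r-\ell+1\}>0$.

Next we bound the total mass of $|\sigma|$. Each $\tau_i$ has mass at most $C\tau_1^{-\ell}=C\lambda^{-\ell^2}n^{2\ell}$. By (4) and $y_j\ge1/(4n^2)$, the zeros of $Q$ have total mass at most $Cn^{2\ell}$.

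The positive and negative parts of $\sigma$ have equal mass. Normalize them, and call the one containing $\tau_\ell$ $\beta$ and the other $\alpha$. Then
$$E_\beta[\tau^r]\ge c\lambda^{\ell^2}n^{-2r},\qquad E_\alpha[\tau^r]\le C\lambda^\eta E_\beta[\tau^r].$$
Choose $\lambda=cK^{-1/\eta}$ so that $C\lambda^\eta\le1/K$. With $a_1=1+\ell^2/\eta$ and $c_1$ small, we get $E_\beta[\tau^r]\ge K\theta$. Mixing both distributions with $\delta_0$ in the same proportion gives equality. ∎

Next we build the amplifier. Put
$$a=(1-\epsilon)^2,\qquad h=\frac{2^{-p}s\epsilon}{p+3},\qquad g=Rh^{-1/s},\qquad p_0=\frac{1-(2/3)^p}3,$$
and $\Delta=\operatorname{diag}(g^{d-1},\dots,g,1)$. The ratio $g/\Lambda\ge1$ depends only on $p$, and $h\ge1/g$. Let
$$M_1=\begin{cases}\frac32aI,&p\le1,\\[2pt]\frac32(aI+RS/12),&p>1,\end{cases}\qquad M_2=RS/2,$$
and let $M_3$ be the orthogonal projection onto $\operatorname{span}\{e_1,e_d\}$. These three matrices are nonnegative and have norm at most $R/2$.

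For a bounded random matrix $X$, let $\mu[X]$ be the following mixture.

| Mode | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Matrix | $M_1$ | $M_2$ | $M_3$ | $X$ | $0$ |
| Probability | $(2/3)^p$ | $p_0$ | $p_0h$ | $p_0$ | $p_0(1-h)$ |

**Lemma 4.4.** There is $B\ge1$, depending only on $p$, such that the following hold.

1. If $E[\|\Delta X\Delta^{-1}\|^p]\le h$, then $\rho_{p,\mu[X]}\le1-\epsilon$.
2. If $X=X_{1d}e_1e_d^\top$ and $E[|g^{d-1}X_{1d}|^p]\ge B^dh$, then $\rho_{p,\mu[X]}\ge1+\epsilon$.
3. If $X$ is strictly upper triangular and $E[|g^{d-1}X_{1d}|^p]\ge B^d/h$, then $\rho_{p,\mu[X]}\ge1+\epsilon$.

*Proof.* Write $\tilde M=\Delta M\Delta^{-1}$. This multiplies the $(i,j)$ entry by $g^{j-i}$, so $R\tilde S=h^{1/s}S$. Under the first hypothesis,
$$E[\|\tilde A\|^p]\le(a^p+ph)+3h\le(1-\epsilon)^p,$$
because $(1-\epsilon)^p-a^p\ge2^{-p}s\epsilon$. This proves the first claim.

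For a word $w$ of modes, let $\tilde M_w$ be the corresponding product. Define
$$\gamma_k=\sum_{w\in\{1,2\}^k}\Pr(w)\,|e_d^\top\tilde M_we_1|^p .$$
Let $r=1+\epsilon$ and $z=a/r$, so that $1-z\le3\epsilon$. We claim that
$$\sum_{k\ge0}\gamma_kr^{-pk}\ge c^d/h.\tag{5}$$

For $p\le1$, the contributing words contain mode 2 exactly $d-1$ times. The sum therefore equals
$$(2^{-p}p_0hr^{-p})^{d-1}(1-z^p)^{-d},$$
and (5) follows from $1-z^p\le3\epsilon$.

For $p>1$, the words $1^k$ alone contribute
$$\Big(\frac h{12r}\Big)^{p(d-1)}(1-z)^{-pd}\sum_{j\ge0}\pi_j^p,\qquad\pi_j=\binom{j+d-1}{d-1}z^j(1-z)^d .$$
The numbers $\pi_j$ form a probability distribution with mean $dz/(1-z)$. By Markov's inequality, at least half of its mass lies on at most $2d/(1-z)$ integers. Hölder's inequality gives $\sum_j\pi_j^p\ge2^{-p}((1-z)/2d)^{p-1}$, and (5) follows again.

For the second claim, call a word in $\{1,2\}$ followed by mode 4 a *block*. For the third claim, use a word in $\{1,2\}$ followed by the modes $3,4,3$. In both cases the block with initial word $w$ maps $e_1$ to
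$$g^{d-1}X_{1d}\,(e_d^\top\tilde M_we_1)\,e_1 .$$
Distinct sequences of blocks give distinct sequences of modes. By independence,
$$\sum_{k\ge0}r^{-pk}E[\|\tilde A_k\cdots\tilde A_1e_1\|^p]\ge\sum_{i\ge0}\Gamma^i .$$
Here $\Gamma=p_0r^{-p}E[|g^{d-1}X_{1d}|^p]\sum_k\gamma_kr^{-pk}$ for the second claim, and $\Gamma$ has the extra factor $(p_0hr^{-p})^2$ for the third. By (5), a large $B$ ensures $\Gamma\ge1$. The series then diverges, which is impossible if $\rho_{p,\mu[X]}<r$. ∎

*Proof of the lower bounds in Theorem 4.1.* Let
$$X=Rte_1e_d^\top,\qquad K=B^d,\qquad\theta=h(Rg^{d-1})^{-p}=(R^dh^{-\kappa})^{-p}.$$
By Lemma 4.4, the $p$-radius of $\mu[X]$ is at most $1-\epsilon$ if $E[|t|^p]\le\theta$. It is at least $1+\epsilon$ if $E[|t|^p]=K\theta$.

If $p$ is not an even integer, apply Lemma 4.3 with $r=p/2$, and let $t=\pm\sqrt\tau$ with an independent fair sign. The lemma applies whenever $1\le n\le c^dR^d\epsilon^{-\kappa}$. The two resulting distributions in $\mathcal P$ have the same moments up to order $n$.

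If $p$ is not an integer, use $r=p$ and $t=\tau$. The lemma applies whenever $1\le n^2\le c^dR^d\epsilon^{-\kappa}$, and both distributions lie in $\mathcal P_+$. ∎

**Remark 4.5.** The distribution $\mu[0]$ has $p$-radius at most $1-\epsilon$. Since $\sum_k(1+\epsilon)^{-pk}\le C/h$, (5) gives a $k$ with $\gamma_k\ge c^d$. The trajectory from $e_1$ then satisfies $E[\|x(k)\|^p]\ge c^dg^{p(d-1)}$. Hence every Lyapunov function of degree $p$ for this system has $\max V/\min V\ge c^d\Lambda^{p(d-1)}$ on the unit sphere.

## V. Arbitrary Expectations

Polynomials approximate $|t|^p$ poorly, so other functions might be expected to give a short criterion. For $d=1$ the single function $|A|^p$ does. The main result of this section shows that the cost grows quickly with the dimension.

**Theorem 5.1.** If $p$ is not an even integer, then
$$c^{d^2}\Lambda^{d^2-Cd}\le m^*\le(2d)^{Cd^2}\Lambda^{d^2+d+1}.$$
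Moreover, if $m\ge1$ is smaller than the lower bound, then every bounded Borel $\Phi:\mathcal B\to\mathbb R^m$ has the same expectation under some $\mu,\nu\in\mathcal P$ with $\rho_{p,\mu}\le1-\epsilon$ and $\rho_{p,\nu}\ge1+\epsilon$.

For $d\ge2C$ the lower bound is at least $(c\sqrt\Lambda)^{d^2}$. Taking $\epsilon=1/2$ gives a consequence for a fixed margin.

**Corollary 5.2.** If $p$ is not an even integer, there are $R$ and $d_0$, depending only on $p$, with the following property. For $d\ge d_0$ and any $2^{d^2}$ bounded Borel functions on $\mathcal B$, there are $\mu,\nu\in\mathcal P$ that give each function the same expectation and satisfy $\rho_{p,\mu}\le1/2$ and $\rho_{p,\nu}\ge3/2$.

*Proof of the upper bound in Theorem 5.1.* Let $\vartheta^s=\epsilon(2d)^{-C_0}$, where $C_0$ is a large constant depending only on $p$. Choose $\Theta=(2d)^C\Lambda$ larger than both $2/\vartheta$ and $G^{1/s}$.

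For an admissible $D$ and a unit vector $x$, the ellipsoid $\{y:\|Dy-x\|\le\vartheta\}$ lies in the ball of radius $2$. Its fraction of the volume is
$$(\vartheta/2)^d/\det D\ge\Theta^{-d(d+1)/2}.$$
By the net theorem, one set $\mathcal N$ of at most $Cd^4\Theta^{(d^2+d+1)/2}$ points meets all these ellipsoids. Define
$$\Phi(A)=\big(|u^\top Ax|^p\big)_{u,x\in\mathcal N}.$$
The number of components is within the stated bound.

Suppose that $\rho_{p,\mu}\le1-\epsilon$ and $E_\mu[\Phi]=E_\nu[\Phi]$. Take $D$ from Theorem 3.1, put
$$f_\mu(u,x)=E_\mu[|u^\top DAD^{-1}x|^p]^{1/q},$$
and define $f_\nu$ with the same $D$. Both functions are subadditive and $s$-homogeneous in each argument. Let $F_\mu$ and $F_\nu$ be their maxima over unit vectors. Theorem 3.1 gives $F_\mu\le b$.

The matrix $\|D\|D^{-1}$ is also admissible. So any unit vectors $u$ and $x$ lie within $\vartheta$ of some $u'\in\|D\|D^{-1}\mathcal N$ and $x'\in D\mathcal N$. At these points $f_\mu(u',x')=f_\nu(u',x')$. Subadditivity then gives
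$$f_\nu(u,x)\le f_\mu(u,x)+3\vartheta^s(F_\mu+F_\nu).$$
As $\vartheta^s\le1/9$, taking maxima shows $F_\nu\le2b$. Consequently
$$f_\nu(u,x)^q\le f_\mu(u,x)^q+9qb(2b)^{q-1}\vartheta^s .$$
For large $C_0$, (3) shows that Lemma 3.3 applies to $\mu_D$ and $\nu_D$. Thus $\rho_{p,\nu}<1$. ∎

For the lower bound we hide the corner entry of $X$ by a change of basis. The change adds to that entry an unknown linear form in the other entries of the first row and last column.

*Proof of the lower bound in Theorem 5.1.* We may assume $d\ge3$, since otherwise the bound is at most $1$ when $C\ge2$ and $c\le1$.

*Step 1: two scalar densities.* Put
$$\theta=2^{-2p-3}hg^{-p(d-1)},\qquad K=(8\pi)^p\big(1+2^{2p+4}B^dh^{-2}\big).$$
With the constants of Lemma 4.3 for $r=p/2$, let $n_0=(c_1K^{-a_1}/\theta)^{1/p}$. Since $h\ge1/g$,
$$n_0\ge c^dg^{d-C}.\tag{6}$$
If $n_0<1$, then $c^{d^2}g^{d^2-Cd}<1$ and there is nothing to prove. Otherwise apply Lemma 4.3 with $n=\lfloor n_0\rfloor$.

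For $\tau$ drawn from $\alpha$ or $\beta$, let $t_0=\pm\pi^{-1}\arcsin(\sqrt\tau/4)$ with an independent fair sign. Then $\sqrt\tau/4\pi\le|t_0|\le\sqrt\tau/8$. For an integer $k$, the function $\cos2\pi kt_0$ is a polynomial of degree $|k|$ in $\tau$.

Add to $t_0$ an independent uniform variable on $[-\theta^{1/p},\theta^{1/p}]$. This gives two densities $\phi_\alpha$ and $\phi_\beta$, supported in $[-1/4,1/4]$ and bounded by $\theta^{-1/p}/2$. Using $|x+y|^p\le2^p(|x|^p+|y|^p)$, we find
$$\int|t|^p\phi_\alpha\,dt\le2^{p+1}\theta,\qquad g^{p(d-1)}\int|t|^p\phi_\beta\,dt\ge\frac{2B^d}h.\tag{7}$$
The difference $f=\phi_\beta-\phi_\alpha$, viewed on $[-1/2,1/2]$, satisfies
$$\|f\|_2^2\le\theta^{-1/p},\qquad\hat f(k)=0\quad\text{for integers }|k|\le n_0.\tag{8}$$

*Step 2: a family of changes of basis.* Let $\mathcal I=\{(1,i),(i,d):1<i<d\}$. For $t\in\mathbb R$ and $y\in\mathbb R^{\mathcal I}$, define
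$$X(t,y)=te_1e_d^\top+\sum_{(i,j)\in\mathcal I}y_{ij}e_ie_j^\top .$$
For $\xi$ in the cube $[-1/4d,1/4d]^{\mathcal I}$, let $L_\xi=I+Y$, where
$$Y=\sum_{1<i<d}\big(\xi_{id}e_1e_i^\top-\xi_{1i}e_ie_d^\top\big).$$
Write $X=X(t,y)$. Any product of three factors from $\{X,Y\}$ vanishes, and $YX-XY=\langle\xi,y\rangle e_1e_d^\top$. Therefore
$$L_\xi X(t,y)L_\xi^{-1}=X(t+\langle\xi,y\rangle,y).\tag{9}$$
Also $\|Y\|\le1/4$, so $\|L_\xi\|\|L_\xi^{-1}\|\le2$.

Put $\delta=2d/n_0$ and $\chi=(h/4)^{1/p}/(8d)$, and consider the grid
$$\mathcal Y=\{y\in(\delta\mathbb Z)^{\mathcal I}:0\le y_{ij}\le\chi g^{i-j}\}.$$
We have $\sum_{\mathcal I}(j-i)=(d-1)(d-2)$, and (6) gives $\chi/\delta\ge c^dg^{d-C}$. Hence
$$|\mathcal Y|\ge(\chi/\delta)^{2(d-2)}g^{-(d-1)(d-2)}\ge c^{d^2}g^{d^2-Cd}.\tag{10}$$
Give $\Omega=[-1/2,1/2]\times\mathcal Y$ the uniform probability measure. On $\Omega$ we have $\|X(t,y)\|\le1$ and $|\langle\xi,y\rangle|\le1/4$.

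*Step 3: a change of basis that $\Phi$ barely detects.* Let $f_\xi(t,y)=f(t-\langle\xi,y\rangle)$. For real $\varphi\in L^2(\Omega)$, Parseval's identity in $t$ and (8) give
$$\langle\varphi,f_\xi\rangle=\frac1{|\mathcal Y|}\sum_{|k|>n_0}\hat f(k)\sum_{y\in\mathcal Y}\overline{\hat\varphi(k,y)}\,e^{-2\pi ik\langle\xi,y\rangle}.$$
In each coordinate of $\xi$, the inner sum has period $1/(|k|\delta)$. This is less than the side $1/2d$ of the cube. So the mean square of the inner sum over the cube is at most $2^{|\mathcal I|}\le4^d$ times its mean square over a period cell. The latter equals $\sum_y|\hat\varphi(k,y)|^2$.

For $\xi$ uniform on the cube, the Minkowski and Cauchy–Schwarz inequalities now give
$$E_\xi\big[\langle\varphi,f_\xi\rangle^2\big]\le\frac{4^d\theta^{-1/p}}{|\mathcal Y|}\|\varphi\|_2^2.\tag{11}$$

Suppose that $\Phi$ has $m$ components, where
$$m+1\le4^{-d}\theta^{2+1/p}|\mathcal Y|.\tag{12}$$
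Let $H\subset L^2(\Omega)$ be spanned by $1$ and the components of $\Phi(X(t,y))$. Sum (11) over an orthonormal basis of $H$. It follows that, for some $\xi$, the orthogonal projection $\psi$ of $f_\xi$ onto $H$ satisfies $\|\psi\|_2\le\theta$. Fix this $\xi$.

*Step 4: exact matching.* Since $1\in H$, we have $\int\psi=\int f_\xi=0$. So the positive and negative parts $\psi_\pm$ have the same integral $\zeta\le\theta$. Define two probability densities on $\Omega$ by
$$\frac{\phi_\alpha(t-\langle\xi,y\rangle)+\psi_+}{1+\zeta}\qquad\text{and}\qquad\frac{\phi_\beta(t-\langle\xi,y\rangle)+\psi_-}{1+\zeta}.$$
Their difference is a multiple of $f_\xi-\psi$, which is orthogonal to $H$. Thus they give $\Phi(X(t,y))$ the same expectation.

Put $X'=X(t-\langle\xi,y\rangle,y)$. On $\Omega$,
$$\|\Delta X'\Delta^{-1}\|\le g^{d-1}|t-\langle\xi,y\rangle|+2d\chi\le g^{d-1}.$$
Under the first density, (7) gives
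$$E[\|\Delta X'\Delta^{-1}\|^p]\le2^p\big(2^{p+1}\theta g^{p(d-1)}+(2d\chi)^p\big)+\theta g^{p(d-1)}\le h .$$
Under the second density, (7) and $\zeta\le1$ give $E[|g^{d-1}X'_{1d}|^p]\ge B^d/h$. By the first and third claims of Lemma 4.4, the two distributions $\mu[X']$ have $p$-radius at most $1-\epsilon$ and at least $1+\epsilon$, respectively.

Let $\mu$ and $\nu$ be their images under $A\mapsto L_\xi AL_\xi^{-1}$. The $p$-radii are unchanged. The modes other than 4 are common to both distributions and have norm at most $R$. By (9), mode 4 becomes $X(t,y)$. Hence $\mu,\nu\in\mathcal P$ and $E_\mu[\Phi]=E_\nu[\Phi]$.

Finally, $\theta\ge cg^{-Cd}$. By (10), the right side of (12) is at least $2c^{d^2}\Lambda^{d^2-Cd}$ for suitable constants, which completes the proof. ∎

The lower bound in Theorem 5.1 is informative only when $d$ exceeds a constant depending on $p$. Exact criteria, however, already fail in the plane.

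**Proposition 5.3.** Let $d\ge2$, and let $\Phi:\mathcal B\to\mathbb R^m$ be bounded and Borel. If $p$ is not an even integer, there are finitely supported $\mu,\nu\in\mathcal P$ with $E_\mu[\Phi]=E_\nu[\Phi]$ and $\rho_{p,\mu}<1=\rho_{p,\nu}$. If $p$ is not an integer, they can be chosen in $\mathcal P_+$.

*Proof.* We use $2\times2$ matrices, padded with zeros. Let $X(y)=\frac12(ye_1+e_2)e_2^\top$. Take $m+2$ distinct points $y_i\in(0,1)$. There are weights $\sigma_i$, not all zero, with $\sum\sigma_i=0$ and $\sum\sigma_i\Phi(X(y_i))=0$. Let $y_*$ be the least point with nonzero weight, and put
$$F(\xi)=\sum_i\sigma_i|y_i+\xi|^p .$$

If $p$ is not an even integer, $F$ is not smooth at $-y_*$. So $F(\xi)\ne0$ for some $\xi\in[-1,1]$. If $p$ is not an integer, we can take $\xi\in[0,1]$, because $F$ is analytic on $(-y_*,\infty)$ and its derivative of order $\lceil p\rceil$ is unbounded near $-y_*$.

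Draw $y$ from the normalized positive or negative part of $\sigma$. The two choices give different values of $M=E[|y+\xi|^p]$. Let $u=e_1+\xi e_2$, and let $A$ be $X(y)$ or $\frac12e_2u^\top$, each with probability $1/2$. Each step multiplies the vector $\big(E[|e_2^\top x(k)|^p],\,E[|u^\top x(k)|^p]\big)^\top$ by
$$2^{-p-1}\begin{bmatrix}1&1\\M&|\xi|^p\end{bmatrix}.$$
The spectral radius of this matrix is the $p$th power of the $p$-radius, and it increases strictly with $M$. The two choices thus give values $\lambda_1<\lambda_2\le1$ and the same expectation of $\Phi$.

Now replace $A$ by $2\gamma I$ with probability $2^{-p}$, where $\gamma\in[0,1]$. By the binomial formula, $\lambda_i$ becomes $\gamma^p+(1-2^{-p})\lambda_i$. Choose $\gamma$ so that the larger value is $1$. ∎

Together with Proposition 2.1, this settles when finitely many expectations decide $p$th mean stability for $d\ge2$. They do so on $\mathcal P$ exactly when $p$ is even, and on $\mathcal P_+$ exactly when $p$ is an integer.

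## VI. Conclusion

We quantified the information about a bounded distribution that is needed to certify $p$th mean stability with margin $\epsilon$. When $p$ is not an even integer, the required order of moments is $R^d\epsilon^{-\kappa}$, up to factors depending on $d$ and $p$. For nonnegative matrices and non-integer $p$, it is the square root of this quantity. Even with the best choice of functions, a non-even $p$ requires $\Lambda^{d^2+O(d)}$ expectations as $\Lambda\to\infty$. The exact $O(d)$ term and the optimal dependence of the prefactors on $d$ remain open.
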